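# Locating graph bottlenecks: where Balanced Forman curvature succeeds and Ollivier curvature fails

Claude

*Autonomous unpublished manuscript*

## Abstract

Curvature-based rewiring assumes that the bottleneck of a graph can be found by inspecting edges of low curvature. The known Cheeger bound only places such an edge somewhere in the graph. We prove that every sparsest cut itself contains an edge of Balanced Forman curvature at most twice the Cheeger constant. The proof is a second variation inequality for cuts, a discrete counterpart of Simons' theorem on stable minimal hypersurfaces. We then show how far this result can be improved. It survives when the 4-cycle term of the curvature is replaced by a maximum matching, and it fails after any fixed step from there towards Ollivier curvature. In particular, there are bounded-degree graphs with arbitrarily small Cheeger constant in which every edge of the unique sparsest cut has Ollivier curvature at least $2/7-\varepsilon$. The constant $2/7$ cannot be raised above $1/3$ at large degrees.

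## 1 Introduction

Message passing networks struggle when information must cross a narrow part of the graph, an effect known as *over-squashing* (Alon & Yahav, 2021). Topping et al. (2022) studied it with a new edge quantity, the *Balanced Forman curvature* $\mathrm{Ric}$, which bounds the Ollivier curvature $\kappa$ (Ollivier, 2009; Lin et al., 2011) from below. They proposed to rewire graphs around negatively curved edges. Ollivier curvature serves a similar purpose in rewiring (Nguyen et al., 2023) and in community detection (Ni et al., 2019).

These methods need low curvature to appear *on* the bottleneck, and the theory behind them does not say that it does. Theorem 4 of Topping et al. starts from a very negative edge and derives a small Jacobian. Their Proposition 5 bounds the Cheeger constant by $h_G\ge k/2$ when $\mathrm{Ric}\ge k>0$ on *all* edges. A small Cheeger constant therefore produces an edge of low curvature, but that edge could be far from the cut.

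The closest earlier results concern cuts with few edges. Liu & Xia (2025) estimate the Ollivier curvature of cut edges and deduce that, in a finite graph with $\kappa\ge0$, no cut is smaller than the minimum degree; see also Chen et al. (2025) and Zhou & Zhang (2026). Rengaswami et al. (2024) show that inter-community edges have non-positive Ollivier curvature when they are few compared with the community sizes. For cuts of any size, the isoperimetric inequalities of Münch (2023) assume a curvature bound on the whole graph.

Riemannian geometry suggests a local statement. If a closed two-sided minimal hypersurface is pushed at unit normal speed, the second derivative of its area is at most minus the integral of the normal Ricci curvature. Hence a stable one cannot lie in a region of positive Ricci curvature (Simons, 1968). We ask which graph curvatures have this property.

**Contributions and Outline.** Section 2 introduces stable cuts and a matching version $\mathrm{Ric}^*\ge\mathrm{Ric}$ of the Balanced Forman curvature. Section 3 proves a second variation inequality for $\mathrm{Ric}^*$. It shows that the bound $h_G\ge k/2$ needs the curvature hypothesis only on the edges of one sparsest cut, whatever their number. To our knowledge this is the first bound of that kind. Section 4 determines its limits: the coefficients of the curvature cannot be increased, the number of negative edges obtained has the optimal order, and the statement is false for Ollivier curvature. All proofs are in the Appendix.

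## 2 Analysis of stable cuts

### 2.1 Preliminaries

Graphs $G=(V,E)$ are finite, simple and connected. We write $d_i$ for the degree of $i$, $S_1(i)$ for its set of neighbors, $B_1(i)=S_1(i)\cup\{i\}$, and $d_G$ for the graph distance.

An edge $i\sim j$ lies in $t=|S_1(i)\cap S_1(j)|$ triangles. Its *square graph* is the bipartite graph formed by the edges between $S_1(i)\setminus B_1(j)$ and $S_1(j)\setminus B_1(i)$. These edges correspond to the 4-cycles through $i\sim j$ without diagonals. Let $s$ be the number of non-isolated nodes of the square graph, $\gamma$ its maximum degree, and $\nu$ the size of its largest matching.

**Definition 1 (Balanced Forman curvature and its matching version).** For $i\sim j$ with $d_i\le d_j$, let

$$\mathrm{Ric}(i,j)=\frac2{d_i}+\frac2{d_j}-2+\frac{t}{d_i}+\frac{2t}{d_j}+\frac{s}{\gamma d_j},\qquad
\mathrm{Ric}^*(i,j)=\frac2{d_i}+\frac2{d_j}-2+\frac{t}{d_i}+\frac{2t}{d_j}+\frac{2\nu}{d_j}.$$

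Here $s/\gamma=0$ if $s=0$, and by convention $\mathrm{Ric}(i,j)=0$ if $d_i=1$.

The first quantity is that of Topping et al. The second appears inside their proof of $\mathrm{Ric}\le\kappa$, and a similar matching bound is due to Bhattacharya & Mukherjee (2015). The following comparison is also theirs.

**Lemma 1.** *On every edge, $-2<\mathrm{Ric}\le\mathrm{Ric}^*$.*

**Ollivier curvature.** Let $\mu_i^\alpha$ put mass $\alpha$ on $i$ and spread the rest evenly over $S_1(i)$. With $\mathcal W_1$ the transportation distance, set

$$\kappa(i,j)=\lim_{\alpha\to1}\frac{1-\mathcal W_1(\mu_i^\alpha,\mu_j^\alpha)}{1-\alpha}.$$

The quotient is non-decreasing in $\alpha\in[0,1)$ (Lin et al., 2011).

### 2.2 The margin of a cut

A *cut* is a set $\emptyset\ne S\subsetneq V$, and $\partial S$ is the set of edges between $S$ and $\bar S=V\setminus S$. For any $T\subseteq V$, put $\mathrm{vol}(T)=\sum_{i\in T}d_i$ and $F(T)=\min\{\mathrm{vol}(T),\mathrm{vol}(\bar T)\}$. Then $h_S=|\partial S|/F(S)$ and $h_G=\min_S h_S$. A cut attaining the minimum is *sparsest*. Uniqueness is always meant up to exchanging $S$ and $\bar S$.

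Throughout, $U\subseteq S$ and $W\subseteq\bar S$ are the sets of endpoints of the edges in $\partial S$. Moving a set $X\subseteq U$ to the other side changes the size of the cut by

$$\Delta_S(X):=|\partial(S\setminus X)|-|\partial S|=e(X,S\setminus X)-e(X,\bar S),$$

where $e(\cdot,\cdot)$ counts the edges between two sets.

**Definition 2 (margin).** The margins of the cut are

$$\eta(S)=\min_{\emptyset\ne X\subseteq U}\frac{\Delta_S(X)}{\mathrm{vol}(X)},\qquad \eta(\bar S)=\min_{\emptyset\ne Y\subseteq W}\frac{\Delta_{\bar S}(Y)}{\mathrm{vol}(Y)}.$$

The cut is *stable* if both are non-negative, and *strictly stable* if both are positive.

The margins measure how quickly the graph widens on either side of the cut. A sparsest cut has both margins at least $-h_G$. Indeed, $|\partial T|\ge h_GF(T)$ for all $T\subseteq V$, and moving $X$ changes $F$ by at most $\mathrm{vol}(X)$.

## 3 Curvature on the bottleneck

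**Second variation.** Our main tool says that a cut can be pushed in both directions, by equal volumes on average, so that the second difference of its size is controlled by the curvature of its own edges.

**Theorem 2.** *For every cut $S$ there are weights $m:\partial S\to[0,\infty)$, with sum $M$, and random sets $X\subseteq U$ and $Y\subseteq W$, such that*

*(i) $m(u,w)\le\min\{d_u,d_w\}$ and $\mathbb E\,\mathrm{vol}(X)=\mathbb E\,\mathrm{vol}(Y)=M\ge|\partial S|$;*

*(ii) the following inequality holds:*

$$\mathbb E|\partial(S\setminus X)|-2|\partial S|+\mathbb E|\partial(S\cup Y)|\;\le\;-\sum_{e\in\partial S}m(e)\,\mathrm{Ric}^*(e).\tag{1}$$

There is no assumption on the degrees, on the size of the cut, or on any edge outside it. The difficulty is that $U$ and $W$ may be matched very unevenly, so the boundary cannot be moved at a uniform speed. We choose the speeds from the density decomposition of the bipartite graph $\partial S$. This is a classical tool (Fujishige, 1980) that refines the decomposition of Dulmage & Mendelsohn (1958).

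**Corollary 3.** *Let $\eta_*=\eta(S)+\eta(\bar S)$. Some edge $e\in\partial S$ satisfies*

$$\mathrm{Ric}(e)\le\mathrm{Ric}^*(e)\le-\eta_*.\tag{2}$$

*If $\eta_*>0$, then at least a fraction $\eta_*/(2d_{\max})$ of the edges of $\partial S$ have $\mathrm{Ric}<0$.*

Thus no stable cut is positively curved, which is the discrete form of Simons' theorem.

**Cheeger constant from the cut alone.** We can now state the main lower bound.

**Theorem 4.** *If $\mathrm{Ric}^*\ge k$ on the edges of one sparsest cut, then $h_G\ge k/2$. The same holds for $\mathrm{Ric}$. More generally, every cut $S$ satisfies*

$$\min_{e\in\partial S}\mathrm{Ric}^*(e)\le 2h_G+2\Big(1-\frac{h_G}{h_S}\Big).\tag{3}$$

The constant is that of the global bound, and it is attained. On the hypercube of dimension $d\ge2$ we have $\mathrm{Ric}=2/d$, and a coordinate cut has $h_S=1/d$. Inequality (3) shows that the conclusion degrades gradually for nearly sparsest cuts.

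**When is the curvature strictly negative?** The hypercube shows that a sparsest cut need not contain a negative edge. It must do so in two natural situations.

**Corollary 5.** *In each of the following cases, some edge of $\partial S$ has $\mathrm{Ric}<0$.*

*(i) Given disjoint non-empty sets $I,J\subset V$, the cut $S$ has the fewest edges among those with $I\subseteq S\subseteq\bar J$, and the fewest nodes subject to this. No edge of $\partial S$ meets $I\cup J$.*

*(ii) The cut $S$ is the unique sparsest cut, and $\mathrm{vol}(S\cup W)\le\mathrm{vol}(V)/2$.*

By (i), in a graph with $\mathrm{Ric}\ge0$ the maximum flow between two regions is always limited by a cut that touches one of them.

## 4 Limits of curvature-based localization

**Can the formula be increased?** The curvature $\mathrm{Ric}$ was derived as the cost of one particular transport plan. The next result shows that inequality (2) forces its coefficients.

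**Proposition 6.** *Let $2\le d\le d'$ and $t,\nu\ge0$ be integers with $t+\nu<d$. Assume $d=d'$ or $\nu=0$. There is a graph with a cut $S$ such that every $e\in\partial S$ has endpoint degrees $d$ and $d'$, lies in $t$ triangles, has a matching of size $\nu$ as its square graph, and satisfies*

$$\mathrm{Ric}(e)=\mathrm{Ric}^*(e)=-\eta(S)-\eta(\bar S).$$

*If $d=d'$, $t$ is even and this value is negative, then $S$ can be made the unique sparsest cut.*

On these parameters, $\mathrm{Ric}^*$ is therefore the largest function of $(d_i,d_j,t,\nu)$ for which (2) is true.

**Can Ollivier curvature replace it?** Since $\kappa\ge\mathrm{Ric}$, Theorem 4 would be stronger with $\kappa$ in its hypothesis, and the global bound $h_G\ge k/2$ does hold for $\kappa$ (Lin et al., 2011). The local bound does not.

**Theorem 7.** *For every $n\ge3$ there is a sequence of graphs with bounded degrees, minimum degree $7n-3$ and $h_G\to0$, with the following property. Each graph has a unique sparsest cut, this cut is strictly stable, and every one of its edges satisfies*

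$$\mathrm{Ric}<-\frac27,\qquad \mathrm{Ric}^*=-\frac{2}{7n-3},\qquad \kappa\ge\frac{2n-4}{7n-3}.$$

Consequently Theorem 4 fails for $(1-\lambda)\mathrm{Ric}^*+\lambda\kappa$, **for every $\lambda\in(0,1]$**. For large $n$ this curvature exceeds $\lambda/4$ on the whole cut, while $h_G$ is arbitrarily small.

The cause is 5-cycles. A few extra edges inside each side of the cut shorten many transport distances from 3 to 2, although they add no capacity across the cut. Ollivier curvature rewards this and $\mathrm{Ric}^*$ ignores it. Micaletto & Nigrelli (2026) report that $\mathrm{Ric}$ is often negative where Ollivier curvature, at a fixed $\alpha$, is not. In the graphs of Theorem 7 the two signs disagree on the entire bottleneck, and it is $\mathrm{Ric}$ that detects it.

Positivity of $\kappa$ on the whole graph does not restore Simons' theorem.

**Proposition 8.** *There are arbitrarily large graphs with $\kappa\ge1/20$ on every edge that have a cut with both margins at least $2/55$.*

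On the other hand, Theorem 7 is close to the worst case.

**Proposition 9.** *Every cut $S$ contains an edge with*

$$\kappa\le\frac13+\frac1{3d_{\min}}-\frac23\big(\eta(S)+\eta(\bar S)\big).$$

*In particular, every sparsest cut contains an edge with $\kappa\le\frac13+\frac1{3d_{\min}}+\frac43h_G$.*

So, as $h_G\to0$ and $d_{\min}\to\infty$, the largest Ollivier curvature that a sparsest cut can have on all of its edges lies between $2/7$ and $1/3$. For $\mathrm{Ric}^*$ the corresponding value is exactly $0$.

**How many edges of the cut are negative?** The weights in Theorem 2 cannot be made uniform, and the factor $1/d_{\max}$ in Corollary 3 is necessary.

**Proposition 10.** *For all $p\ge1$ and $N\ge6p$ there is a graph with $d_{\max}=N+p$ and a cut with both margins at least $1/4$, in which all but a fraction $2/(p+2)$ of the cut edges have $\mathrm{Ric}>1/2$. For large $N$ this is the unique sparsest cut.*

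At $N=6p$, the fraction of negative cut edges thus lies between $1/(4d_{\max})$ and $14/d_{\max}$.

## 5 Conclusion

We showed that the edges with $\mathrm{Ric}\le2h_G$ meet every sparsest cut. A rewiring rule that inspects all of them cannot overlook the bottleneck. A rule that inspects the edges with Ollivier curvature below any fixed threshold under $2/7$ can overlook it entirely. Balanced Forman curvature thus has a geometric property that the curvature it was designed to approximate lacks.

**Limitations and future directions.** We have not determined the exact Ollivier constant in $[2/7,1/3]$. Proposition 6 leaves open the case where unequal degrees and 4-cycles occur together. Our results do not say that the *most* negative edge of a graph lies on its bottleneck, and they make no claim about the accuracy of trained networks.

## Appendix

Appendix A proves Lemma 1. Appendix B constructs the variation and proves the results of Section 3. Appendix C contains the examples and the upper bound for Ollivier curvature.

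## A Proofs of results in Section 2

*Proof of Lemma 1.* The bound $\mathrm{Ric}>-2$ is immediate. By König's theorem the square graph has a vertex cover of size $\nu$. It therefore has at most $\gamma\nu$ edges, so $s\le2\gamma\nu$. This gives $\mathrm{Ric}\le\mathrm{Ric}^*$ when $d_i\ge2$. If $d_i=1$, then $\mathrm{Ric}^*=2/d_j>0=\mathrm{Ric}$. ∎

## B Proofs of results in Section 3

Fix a cut $S$. Its edges are written $(u,w)$ with $u\in U$ and $w\in W$. We first give a short proof of the density decomposition in the form we need.

**Lemma 11.** *There are functions $f:\partial S\to[0,\infty)$ and $\rho:U\cup W\to(0,\infty)$ such that*

*(a) $\sum_w f(u,w)=d_u$ for $u\in U$, and $\sum_u f(u,w)=\rho(w)d_w$ for $w\in W$;*

*(b) $\rho(u)\le\rho(w)$ for all $(u,w)\in\partial S$, with equality whenever $f(u,w)>0$.*

*Proof.* The functions $f\ge0$ satisfying the first condition of (a) form a non-empty compact set. For each of them, define $\rho$ on $W$ by the second condition. Choose $f$ to minimize $\sum_{w\in W}d_w\rho(w)^2$.

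Suppose $f(u,w)>0$ and $(u,w')\in\partial S$. Shifting an amount $\varepsilon$ from $(u,w)$ to $(u,w')$ changes the objective by $2\varepsilon(\rho(w')-\rho(w))+O(\varepsilon^2)$. Hence $\rho(w)\le\rho(w')$. Setting $\rho(u)=\min\{\rho(w):(u,w)\in\partial S\}$ now gives (b).

Each $u$ has an edge with $f(u,w)>0$, so $\rho(u)=\rho(w)>0$. Each $w\in W$ has a neighbor in $U$, so (b) gives $\rho(w)>0$. ∎

Call $(u,w)\in\partial S$ *tight* if $\rho(u)=\rho(w)$. Extend $\rho$ by $+\infty$ on $S\setminus U$ and by $0$ on $\bar S\setminus W$. Define an antisymmetric function $\omega:V\times V\to\{-1,0,1\}$ as follows:

- if $x\in S$ and $y\in\bar S$, then $\omega(x,y)=1$ and $\omega(y,x)=-1$;
- if $x$ and $y$ are on the same side, then $\omega(x,y)$ is $1$, $0$ or $-1$ according as $\rho(x)>\rho(y)$, $\rho(x)=\rho(y)$ or $\rho(x)<\rho(y)$.

Its normalized divergence is

$$D(x)=\frac1{d_x}\sum_{y\sim x}\omega(x,y).$$

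**Lemma 12.** *Let $(u,w)$ be tight, $x\in B_1(u)$ and $y\in B_1(w)$. Then $\omega(u,x)-\omega(w,y)$ is at least $1$ if $x=y$, and at least $0$ if $x\sim y$.*

*Proof.* Write $r=\rho(u)=\rho(w)$.

If $x=y\in S$, then $\omega(w,y)=-1$. Moreover $(x,w)\in\partial S$, so $\rho(x)\le r$ and $\omega(u,x)\ge0$.

If $x=y\in\bar S$, then $\omega(u,x)=1$. Moreover $(u,y)\in\partial S$, so $\rho(y)\ge r$ and $\omega(w,y)\le0$.

Now let $x\sim y$. If $x\in\bar S$ then $\omega(u,x)=1$, and if $y\in S$ then $\omega(w,y)=-1$. In either case we are done. Otherwise $(x,y)\in\partial S$, so $\rho(x)\le\rho(y)$. Then

$$\omega(u,x)=\operatorname{sgn}(r-\rho(x))\ge\operatorname{sgn}(r-\rho(y))=\omega(w,y).\qquad∎$$

**Lemma 13.** *Every tight edge satisfies $D(u)-D(w)\ge\mathrm{Ric}^*(u,w)$.*

*Proof.* Put $a_x=1+\omega(u,x)$ for $x\sim u$, and $b_y=1-\omega(w,y)$ for $y\sim w$. These numbers lie in $[0,2]$, and

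$$D(u)-D(w)+2=\frac1{d_u}\sum_{x\sim u}a_x+\frac1{d_w}\sum_{y\sim w}b_y.$$

Let $d=\min\{d_u,d_w\}$ and $d'=\max\{d_u,d_w\}$. We bound disjoint groups of terms.

- Since $a_w=b_u=2$, these two terms contribute $2/d+2/d'$.
- A common neighbor $z$ has $a_z+b_z\ge3$ by Lemma 12, so $a_z,b_z\ge1$. It contributes at least $3/d'+(1/d-1/d')=1/d+2/d'$.
- An edge $x\sim y$ of a maximum matching of the square graph has $a_x+b_y\ge2$ by Lemma 12. It contributes at least $2/d'$.

The remaining terms are non-negative. The total is at least $\mathrm{Ric}^*(u,w)+2$. ∎

*Proof of Theorem 2.* Let $\theta$ be uniform on $(0,1)$, and set

$$X=\{u\in U:\rho(u)<1/\theta\},\qquad Y=\{w\in W:\rho(w)>\theta\},\qquad m(u,w)=f(u,w)\min\{1,1/\rho(u)\}.$$

Only tight edges have positive weight. Lemma 11 therefore gives

$$\sum_w m(u,w)=d_u\min\{1,1/\rho(u)\}=d_u\,\mathbb P(u\in X),\qquad \sum_u m(u,w)=d_w\min\{1,\rho(w)\}=d_w\,\mathbb P(w\in Y).\tag{4}$$

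This proves (i), except for $M\ge|\partial S|$. For that, consider

$$C=\{u\in U:\rho(u)\le1\}\cup\{w\in W:\rho(w)>1\}.$$

By Lemma 11(b), $C$ meets every cut edge, so $\mathrm{vol}(C)\ge|\partial S|$. A tight edge has exactly one endpoint in $C$. By (4), the weights at each $v\in C$ sum to $d_v$. Hence $M=\mathrm{vol}(C)\ge|\partial S|$.

We turn to (ii). In the sum $\sum_{u\in X}d_uD(u)$, edges inside $X$ cancel by antisymmetry. An edge from $X$ to $\bar S$ contributes $1$. An edge from $X$ to $S\setminus X$ contributes $-1$, because $\rho$ is larger on $S\setminus X$ than on $X$. Therefore

$$\sum_{u\in X}d_uD(u)=-\Delta_S(X).$$

Likewise, an edge from $Y$ to $S$ contributes $-1$ to $\sum_{w\in Y}d_wD(w)$, and an edge from $Y$ to $\bar S\setminus Y$ contributes $1$. Therefore

$$\sum_{w\in Y}d_wD(w)=\Delta_{\bar S}(Y).$$

Taking expectations and using (4), we obtain

$$\sum_{(u,w)\in\partial S}m(u,w)\big(D(u)-D(w)\big)=-\mathbb E\Delta_S(X)-\mathbb E\Delta_{\bar S}(Y).\tag{5}$$

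By Lemma 13, the left side is at least $\sum_e m(e)\mathrm{Ric}^*(e)$. This is (1). ∎

*Proof of Corollary 3.* By the definition of the margins and Theorem 2(i), the left side of (1) is at least $\eta_*M$. Hence

$$\sum_e m(e)\mathrm{Ric}^*(e)\le-\eta_*M,$$

which gives (2). If $\eta_*>0$, then, since $\mathrm{Ric}^*>-2$, the edges with $\mathrm{Ric}^*<0$ have total weight at least $\eta_*M/2\ge\eta_*|\partial S|/2$. Each weight is at most $d_{\max}$. ∎

*Proof of Theorem 4.* We have

$$|\partial(S\setminus X)|\ge h_GF(S\setminus X)\ge h_G\big(F(S)-\mathrm{vol}(X)\big)=\frac{h_G}{h_S}|\partial S|-h_G\mathrm{vol}(X).$$

The same bound holds for $S\cup Y$, with $\mathrm{vol}(Y)$ in place of $\mathrm{vol}(X)$. Inserting both into (1) gives

$$\sum_e m(e)\mathrm{Ric}^*(e)\le2\Big(1-\frac{h_G}{h_S}\Big)|\partial S|+2h_GM.$$

Dividing by $M\ge|\partial S|$ proves (3). The first two claims follow from the case $h_S=h_G$ and Lemma 1. ∎

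*Proof of Corollary 5.* By (2), it suffices to show that $\eta_*>0$.

(i) For $X\subseteq U$ and $Y\subseteq W$, the sets $S\setminus X$ and $S\cup Y$ still contain $I$ and avoid $J$. Minimality of $|\partial S|$ gives $\eta(\bar S)\ge0$. Together with minimality of $|S|$, it also gives $\eta(S)>0$.

(ii) We know that $\eta(S)\ge-h_G$. For non-empty $Y\subseteq W$, the cut $S\cup Y$ has at most half of the volume and is not sparsest. Hence

$$|\partial(S\cup Y)|>h_G\big(\mathrm{vol}(S)+\mathrm{vol}(Y)\big)=|\partial S|+h_G\mathrm{vol}(Y),$$

and so $\eta(\bar S)>h_G$. ∎

## C Proofs of results in Section 4

The next lemma turns a strictly stable cut into a sparsest one.

**Lemma 14.** *Let $G_N$ be a connected graph obtained from two disjoint copies $K,K'$ of an $N$-node graph by adding a number of nodes and edges bounded independently of $N$. Let $S$ be a strictly stable cut with $K\subseteq S$ and $K'\subseteq\bar S$. Assume that every added node lies in $U\cup W$, and that $K$ is $(|\partial S|+1)$-edge-connected. Then, for large $N$, $S$ is the unique sparsest cut, and $h_{G_N}\to0$.*

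*Proof.* Write $c=|\partial S|$, which is bounded. Since $F(S)=\mathrm{vol}(V)/2-O(1)$ tends to infinity, $h_S\to0$. Let $T$ be a cut other than $S$ and $\bar S$.

If $K\cup K'$ lies on one side of $T$, then $F(T)=O(1)$. So $h_T>h_S$ for large $N$.

In all other cases we claim that $|\partial T|\ge c+1$. If $T$ splits $K$ or $K'$, this follows from edge-connectivity. If not, then up to complementation $T=(S\setminus X)\cup Y$, where $X\subseteq U$ and $Y\subseteq W$ are not both empty. Then

$$|\partial T|-c=\Delta_S(X)+\Delta_{\bar S}(Y)+2e(X,Y)>0.$$

Thus $h_T\ge(c+1)/(F(S)+O(1))$, which exceeds $c/F(S)$ for large $N$. ∎

*Proof of Proposition 6.* Let $Q_\nu$ be the $\nu$-dimensional hypercube, and take the Cartesian product $K_{t+2}\,\square\,Q_\nu$. Split $K_{t+2}$ into non-empty sets $P$ and $P'$, and put $U=P\times Q_\nu$ and $W=P'\times Q_\nu$. Attach $q=d-1-t-\nu$ leaves to each node of $U$, and $q'=d'-1-t-\nu$ leaves to each node of $W$. Let $S$ consist of $U$ and its leaves.

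Every cut edge has endpoint degrees $d,d'$ and lies in $t$ triangles. Its square graph consists of the $\nu$ parallel copies of that edge. Hence

$$\mathrm{Ric}=\mathrm{Ric}^*=\frac{t+2}{d}+\frac{2t+2\nu+2}{d'}-2.$$

For $X\subseteq U$ we have $\Delta_S(X)\ge(q-|P'|)|X|$, with equality at $X=U$. So $\eta(S)=(q-|P'|)/d$, and similarly $\eta(\bar S)=(q'-|P|)/d'$. With $|P'|=1$ and $|P|=t+1$,

$$-\eta(S)-\eta(\bar S)=\frac{t+\nu+2}{d}+\frac{2t+\nu+2}{d'}-2.$$

This equals $\mathrm{Ric}$ when $d=d'$ or $\nu=0$.

For the last claim, take $|P|=|P'|=t/2+1$. Here $\mathrm{Ric}=(t+2-2q)/d$, and both margins equal $-\mathrm{Ric}/2>0$. Identify the leaves on the two sides with distinct nodes of two large cliques $K$ and $K'$. This changes neither the margins nor the data of the cut edges, so Lemma 14 applies. ∎

*Proof of Theorem 7.* **Construction.** Let $K,K'$ be copies of a $6n^2$-edge-connected graph on $N$ nodes whose degrees are bounded in terms of $n$, such as a suitable power of a long cycle. Choose sets $A\subset K$ and $A'\subset K'$ of size $2n$. Add four disjoint cliques: $P,P'$ of size $3n-2$, and $Z,Z'$ of size $n$. Insert all edges between the pairs

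$$(A,P),\quad(P,Z),\quad(P,Z'),\quad(Z,P'),\quad(Z',P'),\quad(P',A').$$

Finally, add *shortcuts* between $Z$ and $A$, so that each node of $Z$ has two neighbors in $A$ and each node of $A$ has one in $Z$. Do the same between $Z'$ and $A'$.

Let $S=K\cup P\cup Z$. The cut edges are those between $P$ and $Z'$ and those between $Z$ and $P'$. There are $2n(3n-2)<6n^2$ of them, and $U=P\cup Z$. Exchanging primed and unprimed sets is a symmetry of the graph.

**Stability.** Let $X\subseteq U$ have $x$ nodes in $P$ and $z$ nodes in $Z$. Discarding the edges inside $P$ and inside $Z$, we get

$$e(X,S\setminus X)\ge2nx+2z+x(n-z)+z(3n-2-x),\qquad e(X,\bar S)=nx+(3n-2)z.$$

Thus $\Delta_S(X)\ge2x(n-z)+2z$, which is positive for $X\ne\emptyset$. By symmetry the cut is strictly stable. By Lemma 14 it is the unique sparsest cut for large $N$, and $h_G\to0$.

**Forman curvatures.** By symmetry we may take $u\in P$ and $w\in Z'$. Let $a_1,a_2\in A'$ be the shortcut neighbors of $w$. The common neighbors of $u$ and $w$ are the other nodes of $P\cup Z'$, so $t=4n-4$. Also

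$$S_1(u)\setminus B_1(w)=A\cup Z,\qquad S_1(w)\setminus B_1(u)=P'\cup\{a_1,a_2\}.$$

Both sets have $3n$ nodes, so $d_u=d_w=d:=7n-3$. Nodes of $K\cup K'$ have degree at least $6n^2$, so $d$ is the minimum degree.

The edges of the square graph are exactly the pairs in $Z\times P'$. Hence $\nu=n$ and $s/\gamma=(4n-2)/(3n-2)\le2$. This gives

$$\mathrm{Ric}^*=\frac{4+3t+2n}{d}-2=-\frac2d,\qquad \mathrm{Ric}\le\frac{4+3t+2}{d}-2=-\frac{2n}{d}<-\frac27.$$

**Ollivier curvature.** Pair $A\cup Z$ with $P'\cup\{a_1,a_2\}$ as follows.

| From | To | Number of pairs | Distance at most |
|---|---|---|---|
| $A$ | $P'$ | $2n$ | $2$, through a shortcut into $Z$ |
| $Z$ | $P'$ | $n-2$ | $1$ |
| $Z$ | $\{a_1,a_2\}$ | $2$ | $2$, through $P'$ |

The distances sum to at most $5n+2$. For $\alpha\ge1/2$, move mass $(1-\alpha)/d$ along each pair and mass $\alpha-(1-\alpha)/d$ from $u$ to $w$, leaving all other mass in place. This transports $\mu_u^\alpha$ to $\mu_w^\alpha$. Therefore

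$$\kappa(u,w)\ge\frac{d+1-(5n+2)}{d}=\frac{2n-4}{7n-3}.\qquad∎$$

*Proof of Proposition 8.* Let $S=A\cup P\cup Z$ be a clique with $|A|=2n$, $|P|=4n$ and $|Z|=n$. Let $\bar S=A'\cup P'\cup Z'$ be a copy of it. Insert all edges between $P$ and $Z'$, and all edges between $Z$ and $P'$. Two nodes are at distance at most 2 unless one lies in $A$ and the other in $A'$.

**Curvature.** Let $\beta_v$ be the uniform measure on $B_1(v)$. This ball is $S$, $S\cup Z'$ or $S\cup P'$ for $v$ in $A$, $P$ or $Z$ respectively.

For an edge inside $S$, the two measures share mass at least $7/11$, and neither charges $A'$. Their distance is therefore at most $8/11$.

For $u\in P$ and $w\in Z'$, measure mass in units of $1/88$. Then $\beta_u$ gives $(22,44,11,11)$ to $(A,P,Z,Z')$, and $\beta_w$ gives $(32,8,32,16)$ to $(P,Z',P',A')$. Leave the shared mass in place and move the rest as follows.

| Move | $A\to P'$ | $Z\to P'$ | $Z\to A'$ | $P\to A'$ | $Z'\to A'$ |
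|---|---|---|---|---|---|
| Mass | 22 | 10 | 1 | 12 | 3 |
| Distance | 2 | 1 | 2 | 2 | 1 |

The cost is $83/88$. By symmetry, $\mathcal W_1(\beta_i,\beta_j)\le83/88$ on every edge.

Since $\mathcal W_1(\mu_v^0,\beta_v)\le1/(7n)$ for every node $v$, monotonicity in $\alpha$ gives

$$\kappa(i,j)\ge1-\mathcal W_1(\mu_i^0,\mu_j^0)\ge\frac5{88}-\frac2{7n}.$$

This is at least $1/20$ for $n\ge42$.

**Margins.** Let $X\subseteq U=P\cup Z$ have $x\le5n$ nodes, of which $z\le\min\{x,n\}$ lie in $Z$. Then

$$\Delta_S(X)=x(7n-x)-n(x-z)-4nz=x(6n-x)-3nz.$$

This is at least $2nx$ if $x\le n$, and at least $2n^2\ge2nx/5$ if $n\le x\le5n$. Since $\mathrm{vol}(X)\le11nx$, we get $\eta(S)\ge2/55$. The same holds for $\bar S$. ∎

*Proof of Proposition 9.* We use the notation of Appendix B. By (5), some tight edge $(u,w)$ satisfies

$$D(u)-D(w)\le-\eta(S)-\eta(\bar S).$$

For $x\in B_1(u)$ and $y\in B_1(w)$, put $g(x,y)=\omega(u,x)-\omega(w,y)$. Let $\chi(x,y)=1$ if $x\ne u$ or $x=y=u$, and let $\chi(x,y)=0$ otherwise. We claim that

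$$1-d_G(x,y)\le\tfrac23g(x,y)+\tfrac13\chi(x,y).\tag{6}$$

There are four cases.

- If $x=y$, then $g\ge1$ by Lemma 12, and $\chi=1$.
- If $x\sim y$, then $g\ge0$ by Lemma 12.
- If $d_G(x,y)\ge2$ and $x\ne u$, then $g\ge-2$ and $\chi=1$.
- If $d_G(x,y)\ge2$ and $x=u$, then $g\ge-1$, because $\omega(u,u)=0$.

In each case (6) holds. Now integrate it against an optimal plan from $\mu_u^\alpha$ to $\mu_w^\alpha$. The integral of $g$ is $(1-\alpha)(D(u)-D(w))$. The integral of $\chi$ is at most

$$\mu_u^\alpha(V\setminus\{u\})+\mu_w^\alpha(u)=(1-\alpha)\Big(1+\frac1{d_w}\Big).$$

Dividing by $1-\alpha$ and letting $\alpha\to1$ proves the first claim. The second follows because both margins of a sparsest cut are at least $-h_G$. ∎

*Proof of Proposition 10.* Let $K,K'$ be cliques on $N$ nodes, and choose $A\subset K$ and $A'\subset K'$ of size $2p$. Add a clique $P\cup P'$ with $|P|=|P'|=p$. Join $P$ completely to $A$ and $P'$ completely to $A'$. Finally, add a perfect matching between $A$ and $A'$. The maximum degree is $N+p$, attained on $A\cup A'$.

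The cut $S=K\cup P$ has $p^2+2p$ edges. Each of the $p^2$ edges between $P$ and $P'$ has endpoint degrees $4p-1$ and lies in $2p-2$ triangles. Its square graph is a matching of size $2p$. Hence its curvature is $\mathrm{Ric}=2p/(4p-1)>1/2$.

Let $X\subseteq U=P\cup A$ have $x\le p$ nodes in $P$ and $a$ nodes in $A$. Then

$$\Delta_S(X)\ge(N-2p)a+x(2p-a)-a-px\ge(N-3p-1)a+px.$$

On the other hand, $\mathrm{vol}(X)=(N+p)a+(4p-1)x$. For $N\ge6p$ the quotient is at least $1/4$. The same holds for $\bar S$ by symmetry, and the last claim follows from Lemma 14. ∎
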